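\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath}

\def\C{{\mathbb{C}}}
\def\Z{{\mathbb{Z}}}
\newcommand{\norm}[1]{{\left\|{#1}\right\|}}
\newcommand{\scal}[1]{{\left\langle{#1}\right\rangle}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of an uncertainty principle]{A short proof of the Ghobber--Jaming uncertainty principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the uncertainty principle of Ghobber and Jaming for two orthonormal bases of $\C^d$. It uses the Cauchy--Schwarz inequality once and the triangle inequality once, and it yields a smaller constant, which is attained in examples. We then recall a direct argument for their result on the discrete short-time Fourier transform.
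\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to simplify the proof of the main theorem of Ghobber and Jaming \cite{GJ}. That theorem says that, if two orthonormal bases are incoherent, then the norm of a vector is still controlled by its coefficients after a few of them have been discarded in each basis. For a vector whose coefficients in the first basis vanish outside the discarded set, this is immediate from the Cauchy--Schwarz inequality. We show that an elementary identity reduces the general case to this one, with no loss in the constant.

\subsection{Main results}
Let $\Phi=\{\Phi_j\}_{j=0,\ldots,d-1}$ and $\Psi=\{\Psi_k\}_{k=0,\ldots,d-1}$ be orthonormal bases of $\C^d$. For $a\in\C^d$ and $E\subset\{0,\ldots,d-1\}$, put
$$
\norm{a}_{\ell^2(\Phi,E)}=\Bigl(\sum_{j\in E}|\scal{a,\Phi_j}|^2\Bigr)^{1/2},
$$
and similarly for $\Psi$. The Euclidean norm is $\norm{a}_2$, the cardinality of $E$ is $|E|$ and its complement is $E^c$. The \emph{coherence} of the bases is $M=M(\Phi,\Psi)=\max_{j,k}|\scal{\Phi_j,\Psi_k}|$.

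\begin{definition}
Two sets $S,\Sigma\subset\{0,\ldots,d-1\}$ form a \emph{strong annihilating pair with constant $C$} if
$$
\norm{a}_2\leq C\bigl(\norm{a}_{\ell^2(\Phi,S^c)}+\norm{a}_{\ell^2(\Psi,\Sigma^c)}\bigr)
\qquad\mbox{for all }a\in\C^d.
$$
\end{definition}

Write $\kappa=M(|S||\Sigma|)^{1/2}$. The main theorem of \cite{GJ} states that, when $\kappa<1$, one may take $C=1+(1-\kappa)^{-1}$. We prove it in the following form.

\begin{thmA}
Let $\Phi,\Psi$ be orthonormal bases of $\C^d$ with coherence $M$, and let $S,\Sigma\subset\{0,\ldots,d-1\}$ satisfy $M^2|S||\Sigma|<1$. Then, for all $a\in\C^d$,
$$
\norm{a}_2\leq\frac{1}{\sqrt{1-M^2|S||\Sigma|}}\bigl(\norm{a}_{\ell^2(\Phi,S^c)}+\norm{a}_{\ell^2(\Psi,\Sigma^c)}\bigr).
$$
\end{thmA}

This contains the original statement, since the hypotheses are the same and
$$
\frac{1}{\sqrt{1-\kappa^2}}\leq\frac{1}{1-\kappa}<1+\frac{1}{1-\kappa}\qquad\mbox{for }0\leq\kappa<1.
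$$
The constant in Theorem A is attained for the standard and Fourier bases and suitable sets $S,\Sigma$ ({\it see} Remark \ref{rem:sharp}).

\medskip

The chief application in \cite{GJ} is to the short-time Fourier transform $V_gf$ on a finite Abelian group $G$, whose definition is recalled in Section \ref{sec:stft}.

\begin{thmB}
Let $G$ be a finite Abelian group, let $\Sigma\subset G\times\hat G$ satisfy $|\Sigma|<|G|$, and let $g\in\C^G$ have norm $1$. Then, for all $f\in\C^G$,
$$
\norm{f}_2\leq\frac{1}{\sqrt{1-|\Sigma|/|G|}}\Bigl(\sum_{(x,\xi)\notin\Sigma}|V_gf(x,\xi)|^2\Bigr)^{1/2}.
$$
\end{thmB}

Ghobber and Jaming obtain this with the constant $2\sqrt2\,(1-|\Sigma|/|G|)^{-1}$, by a transfer principle. Theorem B and the direct proof given below are not new. The argument is that of the weak uncertainty principle in \cite[Section 3.3]{Gr}, and it is used for exact supports in \cite[Proposition 4.1]{KPR}. We include it so that both headline theorems of \cite{GJ} are covered.

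\subsection{Comparison with earlier proofs}
Let $P$ and $Q$ be the orthogonal projections onto the spans of $\{\Phi_j\}_{j\in S}$ and $\{\Psi_k\}_{k\in\Sigma}$. We know of three earlier routes to the theorem. Each rests on the operator norm bound $\norm{QP}\leq\kappa$, which is usually derived from the Hilbert--Schmidt norm and can also be checked row by row.

\medskip

First, the proof in \cite{GJ} treats the vectors with $a=Pa$, and then passes to general vectors by splitting $a$ and splitting $Pa$ again. Krishna \cite{Kr} follows this scheme for $\ell^p$ norms, and Wang, Dong and Lian \cite{WDL} use a variant of it for frames.

Next, the argument of Donoho and Stark \cite{DS} estimates the three terms in
$$
a=QPa+Q(a-Pa)+(a-Qa)
$$
and then absorbs $\kappa\norm{a}_2$ into the left-hand side, which gives $C=(1-\kappa)^{-1}$. For arbitrary orthonormal bases it is written out by Riegler and B\"olcskei \cite[Lemmas 1.4 and 1.6]{RB}; {\it see also} \cite[Theorem 3.20]{WW}. This is the simplest earlier proof known to us.

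Finally, the method of Landau and Pollak \cite{LP} normalizes both $Pa$ and $Qa$ and applies the triangle inequality for the geodesic distance on the sphere. For a unit vector $a$ and $\kappa<1$, it gives
\begin{equation}\label{eq:LP}
\arcsin\norm{a}_{\ell^2(\Phi,S^c)}+\arcsin\norm{a}_{\ell^2(\Psi,\Sigma^c)}\geq\arccos\kappa.
\end{equation}
Finite dimensional versions are in Bosyk {\it et al.} \cite{BZ} and Ayoush \cite[Lemma 4.7]{Ay}. Inequality \eqref{eq:LP} is finer than Theorem A and implies it after some trigonometry. Our contribution is therefore the proof, and not the constant.

\medskip

The proof below truncates $a$ in one basis only and uses a single decomposition into two terms. It needs no operator norm, no absorption step and no angles. It thus has fewer estimates than the Donoho--Stark argument, while it reaches the constant given by the Landau--Pollak method.

Its ingredients are classical. The Cauchy--Schwarz estimate for vectors supported in $S$ appears, for instance, in the remark on general bases in \cite{GJ}. Normalizing $Pa$ goes back to \cite{LP}. The identity $\norm{e-ta}_2=\norm{a-te}_2$, for unit vectors $a,e$ and real $t$, is a form of the symmetry lemma used to compute the Poisson kernel of the ball \cite[Chapter 1]{ABR}. Our use of it is close to the triangle inequality for the sine of the angle between two lines \cite{WZ}, and metrics of that kind are applied to uncertainty relations in \cite{BZ}. We have not found the resulting direct proof of Theorem A in the literature.

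\subsection{Link with the restricted isometry property}
The reduction does not involve the coherence, so it applies to other lower bounds as well. Let $T$ be unitary on $\C^d$, let $S,\Omega$ be non-empty sets of indices and let $0<\delta<1$. Assume the lower restricted isometry bound
$$
(1-\delta)\frac{|\Omega|}{d}\norm{a}_2^2\leq\norm{Ta}_{\ell^2(\Omega)}^2
$$
for the vectors $a$ supported in $S$, coordinates being taken in the standard basis. Apply Proposition \ref{prop:best} below with $\Phi$ the standard basis, $\Psi=T^*\Phi$ and $\Sigma=\Omega^c$. It shows that all $a\in\C^d$ satisfy
$$
\norm{a}_2\leq\sqrt{\frac{d}{(1-\delta)|\Omega|}}\,\bigl(\norm{a}_{\ell^2(S^c)}+\norm{Ta}_{\ell^2(\Omega)}\bigr).
$$
The corresponding constant in \cite[Section 1.3]{GJ} is larger by $1$.

\subsection*{Outline of the paper}
Section \ref{sec:bases} contains the proof of Theorem A, followed by some complements. Section \ref{sec:stft} treats the short-time Fourier transform, and Section \ref{sec:concl} concludes.

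\section{The uncertainty principle for two bases}\label{sec:bases}

\subsection{Further notation}
We write $H_S$ for the span of $\{\Phi_j\}_{j\in S}$. Note that $\norm{\cdot}_{\ell^2(\Psi,\Sigma^c)}$ is a seminorm and that, by Parseval's identity,
$$
\norm{b}_{\ell^2(\Psi,\Sigma^c)}^2=\norm{b}_2^2-\sum_{k\in\Sigma}|\scal{b,\Psi_k}|^2\leq\norm{b}_2^2
\qquad\mbox{for all }b\in\C^d.
$$

\subsection{The Ghobber--Jaming inequality}

\begin{proof}[Proof of Theorem A]
We may assume that $\norm{a}_2=1$, and that $S\neq\emptyset$ since otherwise $\norm{a}_{\ell^2(\Phi,S^c)}=1$. Write
$$
\sum_{j\in S}\scal{a,\Phi_j}\Phi_j=te,\qquad\mbox{with }0\leq t\leq1\mbox{ and $e$ a unit vector of }H_S.
$$
By Cauchy--Schwarz, $|\scal{e,\Psi_k}|^2\leq\sum_{j\in S}|\scal{\Phi_j,\Psi_k}|^2\leq M^2|S|$ for every $k$. Moreover,
\begin{equation}\label{eq:swap}
\norm{e-ta}_2=\norm{a-te}_2=\norm{a}_{\ell^2(\Phi,S^c)},
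\end{equation}
because the first two norms both have square $1-2t\,\mathrm{Re}\scal{a,e}+t^2$. Writing $e=(e-ta)+ta$, we get
\begin{equation}\label{eq:chain}
\sqrt{1-M^2|S||\Sigma|}\leq\norm{e}_{\ell^2(\Psi,\Sigma^c)}
\leq\norm{a}_{\ell^2(\Phi,S^c)}+t\norm{a}_{\ell^2(\Psi,\Sigma^c)}.
\end{equation}
As $t\leq1$, this is the theorem.
\end{proof}

\subsection{Complements}
Nothing in this subsection is needed for Theorem A. We first show that the reduction to $H_S$ loses nothing, whatever the sizes of $S$ and $\Sigma$.

\begin{proposition}\label{prop:best}
Let $\Phi,\Psi$ be orthonormal bases of $\C^d$ and let $S,\Sigma\subset\{0,\ldots,d-1\}$ with $S\neq\emptyset$. Then
$$
\min_{\norm{a}_2=1}\bigl(\norm{a}_{\ell^2(\Phi,S^c)}+\norm{a}_{\ell^2(\Psi,\Sigma^c)}\bigr)
=\min_{e\in H_S,\ \norm{e}_2=1}\norm{e}_{\ell^2(\Psi,\Sigma^c)}.
$$
When this number is positive, its inverse is the smallest constant with which $(S,\Sigma)$ is a strong annihilating pair.
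\end{proposition}

\begin{proof}
Restricting the first minimum to $a\in H_S$ gives the inequality $\leq$. The reverse one is the second inequality in \eqref{eq:chain}, which did not use the hypothesis on $|S||\Sigma|$. The last assertion follows by homogeneity.
\end{proof}

\begin{remark}\label{rem:sharp}
Equality can occur in Theorem A. Let $d=mn$, let $\Phi$ be the standard basis and let $\Psi_k=d^{-1/2}(e^{2i\pi jk/d})_{j=0,\ldots,d-1}$, so that $M=d^{-1/2}$. Take for $S$ a non-empty set of multiples of $m$ and for $\Sigma$ a set of multiples of $n$, with $|S||\Sigma|<d$. If $a$ is the indicator function of $S$, then $\scal{a,\Psi_k}=|S|/\sqrt d$ for $k\in\Sigma$. Hence
$$
\norm{a}_{\ell^2(\Phi,S^c)}=0\qquad\mbox{and}\qquad
\norm{a}_{\ell^2(\Psi,\Sigma^c)}^2=\Bigl(1-\frac{|S||\Sigma|}{d}\Bigr)\norm{a}_2^2.
$$
\end{remark}

\begin{remark}
The same proof covers the extension to non-orthonormal bases outlined in \cite{GJ}. Let $\Phi,\Psi$ be bases of $\C^d$ with dual bases $\Phi^*,\Psi^*$. Define $\norm{a}_{\ell^2(\Phi,E)}$ from the coordinates $\scal{a,\Phi_j^*}$, and let $\alpha(\Phi),\beta(\Phi)>0$ be such that, for all $a$,
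$$
\alpha(\Phi)\norm{a}_2\leq\Bigl(\sum_{j=0}^{d-1}|\scal{a,\Phi_j^*}|^2\Bigr)^{1/2}\leq\beta(\Phi)\norm{a}_2.
$$
Do the same for $\Psi$. Assume that $S\neq\emptyset$ and that
$$
\gamma:=\alpha(\Psi)^2-\beta(\Phi)^2M(\Phi,\Psi^*)^2|S||\Sigma|>0.
$$
For a unit vector $a$, write its orthogonal projection onto $H_S$ as $te$, with $t$ and $e$ as before. Cauchy--Schwarz gives $|\scal{e,\Psi_k^*}|^2\leq\beta(\Phi)^2M(\Phi,\Psi^*)^2|S|$, so that $\norm{e}_{\ell^2(\Psi,\Sigma^c)}\geq\sqrt\gamma$. As $te$ is the point of $H_S$ nearest to $a$,
$$
\norm{e-ta}_2=\norm{a-te}_2\leq\Bigl\|\sum_{j\notin S}\scal{a,\Phi_j^*}\Phi_j\Bigr\|_2
\leq\frac{\norm{a}_{\ell^2(\Phi,S^c)}}{\alpha(\Phi)}.
$$
The decomposition $e=(e-ta)+ta$ and homogeneity now give, for all $a\in\C^d$,
$$
\sqrt\gamma\,\norm{a}_2\leq\frac{\beta(\Psi)}{\alpha(\Phi)}\norm{a}_{\ell^2(\Phi,S^c)}+\norm{a}_{\ell^2(\Psi,\Sigma^c)}.
$$
\end{remark}

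\section{The discrete short-time Fourier transform}\label{sec:stft}

\subsection{Notation on finite Abelian groups}
Let $G$ be a finite Abelian group and $\hat G$ its group of characters. We equip $\C^G$ with the norm $\norm{f}_2=(\sum_{y\in G}|f(y)|^2)^{1/2}$, for which $\{|G|^{-1/2}\xi\}_{\xi\in\hat G}$ is an orthonormal basis. For $f,g\in\C^G$, set
$$
V_gf(x,\xi)=\frac{1}{|G|^{1/2}}\sum_{y\in G}f(y)\,\overline{g(y-x)}\;\overline{\xi(y)},
\qquad(x,\xi)\in G\times\hat G.
$$
The choice $G=\Z/d\Z$ gives the usual transform of $d$-periodic sequences.

\subsection{The uncertainty principle}

\begin{proof}[Proof of Theorem B]
We argue as in \cite{Gr,KPR}. Since $\norm{g}_2=1$, Parseval's identity in the variable $\xi$ gives
$$
\sum_{x\in G}\sum_{\xi\in\hat G}|V_gf(x,\xi)|^2=\sum_{x\in G}\sum_{y\in G}|f(y)|^2|g(y-x)|^2=\norm{f}_2^2.
$$
By Cauchy--Schwarz, each term on the left is at most $\norm{f}_2^2/|G|$. Removing the $|\Sigma|$ terms indexed by $\Sigma$ therefore leaves at least $(1-|\Sigma|/|G|)\norm{f}_2^2$.
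\end{proof}

\begin{remark}
If $f=g$ is the indicator function of $\{0\}$, then $|V_gf|^2$ equals $1/|G|$ on $\{0\}\times\hat G$ and vanishes elsewhere. Equality thus holds in Theorem B for every proper subset $\Sigma$ of $\{0\}\times\hat G$.
\end{remark}

\section{Conclusion}\label{sec:concl}

For two orthonormal bases and $S\neq\emptyset$, the strong annihilating inequality needs to be tested only on the vectors of $H_S$. When $M^2|S||\Sigma|<1$, it holds there by Cauchy--Schwarz, and this is the whole proof of the theorem of Ghobber and Jaming. Identity \eqref{eq:swap} relies on the scalar product, so the argument as it stands does not apply to the $\ell^p$ version of \cite{Kr} for $p\neq2$.

\end{document}
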